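\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Sv}{\bar{\mathcal S}_v}
\newcommand{\Ol}{\mathcal O_\infty^\lambda}
\newcommand{\Fe}{\mathcal F^\epsilon}
\newcommand{\Gs}{\Gamma_{\mathrm{safe}}}
\newcommand{\Gf}{\Gamma_{\mathrm{free}}}

\title{The price of constraint satisfaction in online convex optimization with a reference governor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online convex optimization with a reference governor is known to control a constrained linear system with a dynamic regret that is linear in the path length of the optimal steady states. We determine how much the governor inflates the constant in this bound. Let the system have $n$ states and $m$ inputs, and let $q$ be the diameter of the set of target steady states divided by their distance from the constraint boundary. For the governor based on a $\lambda$-contractive set, the worst-case inflation is of order $nq$, even if $m=1$ and $\lambda$ is tuned optimally. The upper bound holds for $\lambda=1$, regardless of the location of the poles, and follows from a sharp maximal inequality for linear systems. Changing only the admissible set of the governor reduces the inflation to order $\sqrt{\min\{n,m\}}\,q$. We prove that no controller improves on this order, even if it knows all cost functions in advance.
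\end{abstract}

\noindent\textit{Keywords:} Control of constrained systems, dynamic regret, online convex optimization, reference governor, performance limitations

\section{Introduction}

Controllers based on online convex optimization (OCO) steer a system towards the minimizers of cost functions that change over time and become known only after the input has been applied. Their performance is measured by the dynamic regret. For strongly convex costs, the best possible bounds are linear in the path length of the minimizers \citep{Li19}. \citet{Nonhoff23} obtain such a bound under state and input constraints by placing a reference governor (RG) between online gradient descent and a prestabilized loop. Their governor uses a $\lambda$-contractive set, an idea also found in \citet{Kalabic14}, which forces it to accept a fixed fraction of every requested change. Linear bounds have since been proved for nonlinear systems with more general governors \citep{Nonhoff24} and for systems with disturbances \citep{Nonhoff26}.

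These results settle the dependence on the path length, but not the constant in front of it. A governor is added to a loop that already tracks well, so it is natural to ask how much of that performance survives. The available estimates do not answer this question. The constants of \citet{Nonhoff23,Nonhoff26} contain the product of two factors, each at least $1/(1-\rho)$, where $\rho$ is the spectral radius of the prestabilized loop. They diverge as a pole approaches the unit circle, however little that pole contributes to the response. They also diverge as $\lambda\to1$, which is the classical governor of \citet{Gilbert95}. In particular, they do not tell us whether contraction improves the regret or only simplifies its analysis.

A related line of research studies path-length bounds for unconstrained linear-quadratic problems \citep{Goel21,Karapetyan23}. Comparisons between system gains that depend only on the system order are classical as well, see \citet{Boyd87}. We are not aware of a comparison of this kind between a governed and an ungoverned loop, or between optimal tracking with and without constraints.

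In this work, we give both comparisons, with matching lower bounds. Let $\tau$ be the accumulated tracking error per unit path length of the ungoverned loop, and let $q$ be the ratio of the diameter of the target steady states to their constraint margin. We prove that the classical governor achieves $\tau(1+nq)$ for every system of order $n$. Conversely, there are single-input systems on which no admissible $\lambda$ achieves less than about $n\tau q/2$. On other systems, contraction gains a factor of order $n$. We then replace the $\lambda$-contractive set by the largest convex set that guarantees a given rate of progress. The resulting governor achieves $\tau(1+q\sqrt{\pi p/2})$, where $p\le\min\{n,m\}$ is the rank of the input matrix, and this order is optimal among all controllers. Finally, $q\sqrt{\min\{n,m\}}$ is also the worst-case order of the ratio between the best constrained and the best unconstrained controller, a quantity that involves neither a governor nor a prestabilizing feedback.

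Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:scheme} describes the two governors. The upper and lower bounds are proved in Section~\ref{sec:analysis} and evaluated for an example in Section~\ref{sec:example}. We close with a summary in Section~\ref{sec:conclusion}.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. The standard basis of $\R^n$ is $\iota_1,\dots,\iota_n$, and $a_+:=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\section{Setting}\label{sec:setting}

We adopt the setting of \citet{Nonhoff23}. The system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad p:=\operatorname{rank}B\ge1,
\end{equation}
has to satisfy, for all $t\ge0$,
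\begin{equation}\label{eq:con}
z_t:=(u_t,x_t)\in\mathcal Z:=\{(u,x):C_0x+D_0u\in\mathcal Y\}.
\end{equation}

\begin{assum}\label{as:sys}
A matrix $K$ is given such that $A_K:=A+BK$ is Schur stable. The set $\mathcal Y$ is a compact, convex neighborhood of the origin.
\end{assum}

Let $S_K:=(I-A_K)^{-1}B$. We write $u_t=v_t+Kx_t$, $e_t:=x_t-S_Kv_t$ and $d_t:=v_t-v_{t-1}$. Then
\[
z_t=Mv_t+Ge_t,\qquad M:=\begin{bmatrix}I+KS_K\\ S_K\end{bmatrix},\quad G:=\begin{bmatrix}K\\ I\end{bmatrix},
\]
and
\begin{equation}\label{eq:err}
e_t=A_Ke_{t-1}-S_Kd_t=A_K^te_0-\sum_{s=1}^tA_K^{t-s}S_Kd_s .
\end{equation}
The matrix $M$ maps $\R^m$ bijectively onto the steady states of \eqref{eq:sys}. We measure references by $\norm{v}_M:=\norm{Mv}$, with inner product $\langle v,w\rangle:=v^\top M^\top Mw$.

\begin{assum}\label{as:S}
The set of references $\Sv\subset\R^m$ is compact and convex with nonempty interior. There is $\delta>0$ such that $Mv+z\in\mathcal Z$ whenever $v\in\Sv$ and $\norm z\le\delta$.
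\end{assum}

Such a $\delta$ exists whenever $\Sv$ lies in the interior of the set of steady-state admissible references. We set
\[
\Delta:=\max_{v,w\in\Sv}\norm{v-w}_M,\qquad q:=\Delta/\delta .
\]

\begin{assum}\label{as:L}
Each cost function $L_t$ is $l_L$-Lipschitz on $\mathcal Z$, and $L^s_t(v):=L_t(Mv)$ is $\alpha_v$-strongly convex and $l_v$-smooth.
\end{assum}

The function $L_t$ is revealed after $u_t$ has been chosen. With $\eta_t:=\arg\min_{v\in\Sv}L_t^s(v)$ and an initial reference $r_0\in\Sv$, the dynamic regret and the path length are
\[
\mathcal R_T:=\sum_{t=0}^T\big(L_t(z_t)-L_t^s(\eta_t)\big),\qquad V_T:=\norm{r_0-\eta_0}+\sum_{t=1}^T\norm{\eta_t-\eta_{t-1}} .
\]
The next definition isolates the part of the regret that is caused by the dynamics and the constraints.

\begin{defn}\label{def:gain}
A \emph{tracking controller} chooses $u_t$ from $x_0$ and references $r_0,\dots,r_t\in\Sv$. Its \emph{gain} is the smallest $\Gamma\in[0,\infty]$ such that, for $x_0=S_Kr_0$, all reference sequences and all $T\geq0$,
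\begin{equation}\label{eq:gain}
\sum_{t=0}^T\norm{z_t-Mr_t}\le\Gamma P_T,\qquad P_T:=\sum_{t=1}^T\norm{r_t-r_{t-1}}_M .
\end{equation}
It is \emph{safe} if all these trajectories satisfy \eqref{eq:con}. The infimum of the gain over all tracking controllers is $\Gf$, and the infimum over the safe ones is $\Gs$.
\end{defn}

For a given set $M\Sv$ of steady states, $\Gf$, $\Gs$ and $q$ do not depend on $K$. For $\rho(A_K)<\lambda\le1$, let
\[
\omega_\lambda(e):=\sum_{k=0}^\infty\lambda^{-k}\norm{GA_K^ke},\qquad \tau_\lambda:=\max_{\norm d_M=1}\omega_\lambda(S_Kd),\qquad \tau:=\tau_1 .
\]
Thus, $\tau$ is the summed absolute error of the worst unit step response. By \eqref{eq:err}, it equals the gain of the ungoverned loop $v_t=r_t$, and hence $\Gf\le\tau$. We denote by $\mathcal P(n,m,\bar\tau,\bar q)$ the class of all problems with $n$ states and $m$ inputs that satisfy Assumptions~\ref{as:sys} and~\ref{as:S} with $\tau\le\bar\tau$ and $q\le\bar q$.

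\section{Reference governors for OCO-based control}\label{sec:scheme}

\subsection{Design of the admissible set}

A scalar governor is specified by a set $\Omega\subseteq\Sv\times\R^n$ in which it keeps the pair $(v_t,e_t)$. The set of \citet{Nonhoff23}, restricted to references in $\Sv$, is
\[
\Ol:=\{(v,e)\in\Sv\times\R^n:\ Mv+\lambda^{-k}GA_K^ke\in\mathcal Z\ \text{ for all }k\ge0\}.
\]
We allow $\rho(A_K)<\lambda\le1$. The value $\lambda=1$ gives the maximal output admissible set of \citet{Gilbert91}.

The set $\Ol$ describes a future in which the reference is frozen. For $\lambda<1$, it leaves room for later moves according to a geometric schedule. Our second set leaves exactly the room that later moves need.

\begin{defn}\label{def:F}
For $\epsilon\in(0,1]$, the set $\Fe$ consists of all $(v_0,e_0)\in\Sv\times\R^n$ from which the filter
\begin{equation}\label{eq:filter}
v_t=v_{t-1}+\epsilon(r_t-v_{t-1})
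\end{equation}
and the dynamics \eqref{eq:err} yield $z_t\in\mathcal Z$ for all $t\ge0$ and all $r_1,r_2,\ldots\in\Sv$.
\end{defn}

This is the maximal disturbance invariant set of \citet{Kolmanovsky98} for the filtered loop, with the future references in the role of the disturbance. Governors that predict with a nonconstant reference appear, e.g., in \citet{Bemporad97}, where the future reference is chosen by the governor. Both $\Ol$ and $\Fe$ are closed and convex, because each of their defining conditions is an affine preimage of $\mathcal Z$ or $\Sv$. We will use
\begin{equation}\label{eq:eps}
\epsilon:=\frac1{1+qW},\qquad W:=\sum_{k=0}^\infty w_k,\qquad w_k:=\max_{\norm d_M=1}\norm{GA_K^kS_Kd}.
\end{equation}

\subsection{OCO-RG scheme}

Algorithm~1 with $\Omega=\Ol$ and $\lambda<1$ is the scheme of \citet{Nonhoff23}. For either choice of $\Omega$, one step requires a projected gradient step and a scalar maximization.

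\begin{center}
\fbox{\parbox{.92\linewidth}{
\textbf{Algorithm 1: OCO-RG scheme with admissible set $\Omega$}

Choose $0<\gamma\le2/(\alpha_v+l_v)$ and $v_0=r_0$ with $(v_0,e_0)\in\Omega$. For $t\ge1$, compute
\begin{align}
r_t&=\Pi_{\Sv}\big(r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})\big),\label{eq:ogd}\\
v_t&=v_{t-1}+\alpha_t(r_t-v_{t-1}),\label{eq:rg}
\end{align}
where $\alpha_t$ is the largest number in $[0,1]$ for which $(v_t,x_t-S_Kv_t)\in\Omega$.

For $t\ge0$, apply $u_t=v_t+Kx_t$.
}}
\end{center}

When fed with arbitrary references in $\Sv$, the governor \eqref{eq:rg} is a tracking controller. We denote its gain by $\Gamma_\lambda$ if $\Omega=\Ol$, and by $\Gamma_{\mathcal F}$ if $\Omega=\Fe$ with $\epsilon$ from \eqref{eq:eps}.

\section{Theoretical analysis}\label{sec:analysis}

Assumptions~\ref{as:sys} and~\ref{as:S} are in force throughout this section.

\subsection{Feasibility and regret}

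We begin by checking that both governors are well-defined, and that $\Fe$ is the largest convex set with rate of progress $\epsilon$.

\begin{lem}\label{lem:feas}
(i) For $\Omega=\Ol$ and for $\Omega=\Fe$, the governor is recursively feasible and satisfies \eqref{eq:con}. For $\Omega=\Fe$, it has $\alpha_t\ge\epsilon$.

(ii) Let $\Omega$ be closed and convex with $Mv+Ge\in\mathcal Z$ on $\Omega$. Suppose that, from every point of $\Omega$ and for every $r_t\in\Sv$, the value $\alpha=0$ is feasible and $\alpha_t\ge\epsilon$. Then $\Omega\subseteq\Fe$.
\end{lem}
\begin{proof}
(i) If $(v,e)\in\Ol$, then $(v,A_Ke/\lambda)$ and $(v,0)$ belong to $\Ol$. By convexity, so does $(v,A_Ke)$, i.e., $\alpha=0$ is feasible. The set $\Fe$ is invariant under \eqref{eq:filter} by definition, so $\alpha=\epsilon$ is feasible. On both sets, $Mv+Ge\in\mathcal Z$.

(ii) By convexity, $\alpha=\epsilon$ is always feasible. Hence, $\Omega$ is invariant under \eqref{eq:filter}, and all resulting trajectories satisfy \eqref{eq:con}.
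\end{proof}

For $\lambda<1$, \citet[Lemma~9]{Nonhoff23} show that $\Ol$ satisfies the hypothesis of (ii) for some $\epsilon>0$. Therefore, $\Ol$ is contained in the set $\Fe$ with the same guarantee.

The next lemma converts tracking bounds into regret bounds. Its proof is the standard estimate for online gradient descent, also used by \citet{Nonhoff23}.

\begin{lem}\label{lem:regret}
Let Assumption~\ref{as:L} hold, let $r_t$ be given by \eqref{eq:ogd}, and let $\kappa:=1-\gamma\alpha_v$. If a trajectory satisfies \eqref{eq:con} and $\sum_{t=0}^T\norm{z_t-Mr_t}\le c_0+\Gamma P_T$, then
\[
\mathcal R_T\le l_Lc_0+\frac{l_L\norm M}{1-\kappa}\,(1+2\Gamma)\,V_T .
\]
\end{lem}
\begin{proof}
The projected gradient step satisfies $\norm{r_t-\eta_{t-1}}\le\kappa\norm{r_{t-1}-\eta_{t-1}}$ \citep[Theorem~2.2.14]{Nesterov18}. Hence, $\norm{r_t-\eta_t}\le\kappa\norm{r_{t-1}-\eta_{t-1}}+\norm{\eta_t-\eta_{t-1}}$, and summation gives $\sum_{t=0}^T\norm{r_t-\eta_t}\le V_T/(1-\kappa)$. Moreover, $\norm{r_t-r_{t-1}}\le2\norm{r_{t-1}-\eta_{t-1}}$, so $P_T\le2\norm MV_T/(1-\kappa)$. It remains to sum
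\[
L_t(z_t)-L_t^s(\eta_t)\le l_L\big(\norm{z_t-Mr_t}+\norm M\norm{r_t-\eta_t}\big). \qedhere
\]
\end{proof}

A scalar governor never lengthens the path of the reference. Its whole cost therefore lies in the lag $r_t-v_t$.

\begin{lem}\label{lem:path}
Let $v_0=r_0$ and let $v_t$ satisfy \eqref{eq:rg} with arbitrary $\alpha_t\in[0,1]$. Then $\sum_{t=1}^T\norm{d_t}_M\le P_T$, and the input $u_t=v_t+Kx_t$ yields
\begin{equation}\label{eq:split}
\sum_{t=0}^T\norm{z_t-Mr_t}\le\omega_1(e_0)+\tau P_T+\sum_{t=1}^T\norm{r_t-v_t}_M .
\end{equation}
If $\alpha_t\ge\epsilon>0$ for all $t$, the last sum is at most $(1/\epsilon-1)P_T$.
\end{lem}
\begin{proof}
Since $v_t$ lies on the segment from $v_{t-1}$ to $r_t$,
\[
\norm{d_t}_M+\norm{r_t-v_t}_M=\norm{r_t-v_{t-1}}_M\le\norm{r_t-r_{t-1}}_M+\norm{r_{t-1}-v_{t-1}}_M .
\]
Summation proves the first claim. By \eqref{eq:err}, we then have $\sum_{t=0}^T\norm{Ge_t}\le\omega_1(e_0)+\tau P_T$, which gives \eqref{eq:split}. The last claim follows from $r_t-v_t=(1/\alpha_t-1)d_t$.
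\end{proof}

\subsection{The $\lambda$-contractive governor}

The governor can be stopped by a constraint that is active at any point of its prediction. Its lag is therefore controlled by the future peaks of the transient. The following inequality compares these peaks with the transient itself.

\begin{lem}\label{lem:max}
Let $F\in\R^{n\times n}$ be Schur stable, and let $\norm\cdot_*$ be any norm on $\R^n$. Then, for all $e\in\R^n$,
\[
\sum_{j=0}^\infty\ \sup_{k\ge j}\norm{F^ke}_*\le n\sum_{k=0}^\infty\norm{F^ke}_* .
\]
\end{lem}
\begin{proof}
The function $\nu(e):=\sum_{k\ge0}\norm{F^ke}_*$ is a norm with $\nu(Fe)\le\nu(e)$. Hence, the numbers $c_j:=\max_{\nu(e)\le1}\norm{F^je}_*$ are nonincreasing, and $\sup_{k\ge j}\norm{F^ke}_*\le c_j\nu(e)$.

Choose $b_1,\dots,b_n$ in the unit ball of $\nu$ that maximize $|\det(b_1,\dots,b_n)|$. By Cramer's rule, every point of this ball has coordinates of modulus at most one in this basis. Thus, $c_j\le\sum_i\norm{F^jb_i}_*$ and $\sum_jc_j\le\sum_i\nu(b_i)\le n$.
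\end{proof}

The factor $n$ cannot be reduced, as is seen from $e=\iota_1$ and a nilpotent weighted shift whose last weight tends to infinity. The vectors $b_i$ form an Auerbach basis. Bounds on sums like $\sum_jc_j$ by the dimension are known as total sensitivity bounds \citep{Langberg10}, and \citet{Borwein06} combine a dimension count with shift invariance to prove Nikolskii-type inequalities. We now apply the lemma to count the interventions of the governor. No lower bound on $\alpha_t$ is needed.

\begin{thm}\label{thm:upper}
Let $\rho(A_K)<\lambda\le1$, $\Omega=\Ol$ and $(r_0,e_0)\in\Ol$. For every reference sequence in $\Sv$,
\begin{align}
\#\{1\le t\le T:\alpha_t<1\}&\le\frac n\delta\big(\omega_\lambda(e_0)+\tau_\lambda P_T\big),\label{eq:count}\\
\sum_{t=0}^T\norm{z_t-Mr_t}&\le\omega_1(e_0)+nq\,\omega_\lambda(e_0)+(\tau+nq\tau_\lambda)P_T .\label{eq:track}
\end{align}
In particular, $\Gamma_\lambda\le\tau+nq\tau_\lambda$ and $\Gamma_1\le\tau(1+nq)$.
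\end{thm}
\begin{proof}
Consider the norm $H(e):=\sup_{k\ge0}\lambda^{-k}\norm{GA_K^ke}$. By Assumption~\ref{as:S}, the set $\Ol$ contains all $(v,e)$ with $v\in\Sv$ and $H(e)\le\delta$. If $\alpha_t<1$ and $H(e_t)<\delta$, a slightly larger $\alpha$ would be feasible. Hence, $\alpha_t<1$ implies $H(e_t)\ge\delta$.

Lemma~\ref{lem:max} with $F=A_K/\lambda$ and $\norm e_*=\norm{Ge}$ gives
\[
\sum_{j=0}^\infty H(A_K^je)=\sum_{j=0}^\infty\lambda^j\sup_{k\ge j}\norm{GF^ke}\le n\,\omega_\lambda(e).
\]
Together with \eqref{eq:err} and Lemma~\ref{lem:path}, this yields
\[
\sum_{t=1}^TH(e_t)\le n\,\omega_\lambda(e_0)+n\sum_{s=1}^T\omega_\lambda(S_Kd_s)\le n\big(\omega_\lambda(e_0)+\tau_\lambda P_T\big),
\]
which proves \eqref{eq:count}. The lag $\norm{r_t-v_t}_M$ vanishes if $\alpha_t=1$ and is at most $\Delta$ otherwise. Thus, \eqref{eq:track} follows from \eqref{eq:split}.
\end{proof}

By Lemma~\ref{lem:regret}, \eqref{eq:track} gives an explicit regret bound for Algorithm~1, and this bound improves as $\lambda\to1$. Next, we show that the factor $n$ is real and that tuning $\lambda$ cannot remove it.

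\begin{thm}\label{thm:greedy}
Let $n\ge3$, $\bar q\ge6$, $\bar\tau\bar q\ge2$ and $\zeta>0$. There is a problem in $\mathcal P(n,1,\bar\tau,\bar q)$ such that, for every $\lambda\in(\rho(A_K),1]$,
\begin{equation}\label{eq:greedy}
\Gamma_\lambda\ge\tfrac12(n-1)(\bar\tau\bar q-1)-\zeta .
\end{equation}
Moreover, there are costs with $l_L=3$ and $\alpha_v=l_v=1$ and a horizon $T$ with $V_T=2$ such that, for all these $\lambda$, Algorithm~1 with $\gamma=1$, started at the optimal steady state, has
\[
\mathcal R_T\ge\big((n-1)(\tfrac13\bar\tau\bar q-\tfrac12)-\zeta\big)V_T .
\]
\end{thm}
\begin{proof}
\textit{The system.} Let $N:=n-1$, $h\in(0,\bar\tau)$, $b\in(2/\bar q,1)$, $\sigma\in[0,1)$, and let $\vartheta\in(0,1/3)$ satisfy $\vartheta^2\le h$. Set $K=0$ and
\begin{gather*}
A\iota_i=\iota_{i+1}\ \ (i\le N-2),\qquad A\iota_{N-1}=\frac h\vartheta\,\iota_N,\qquad A\iota_N=0,\qquad A\iota_n=\sigma\iota_n,\\
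S_K=\vartheta\iota_1+\vartheta(1-\sigma)\iota_n,\qquad B=(I-A)S_K,\qquad g=\iota_N+\vartheta\sum_{i<N}\iota_i .
\end{gather*}
The constraints are $|u|\le1+b$ and $|g^\top(x-S_Ku)|\le b$, and $\Sv=[-1,1]$. We have $\rho(A)=\sigma$ and
\[
\tau\le\sum_k\norm{A^kS_K}\le h+N\vartheta,\qquad \Delta\le2\sqrt{1+2\vartheta^2}.
\]
The normal vector $(-\vartheta^2,g)$ of the second constraint has squared norm at most $1+N\vartheta^2$, so we may take $\delta=b/\sqrt{1+N\vartheta^2}$. For small $\vartheta$, the problem therefore belongs to $\mathcal P(n,1,\bar\tau,\bar q)$ for every $\sigma$.

\textit{The governor.} The numbers $a_k:=g^\top A^kS_K$ equal $\vartheta^2$ for $k\le N-2$, $h$ for $k=N-1$, and zero for $k\ge N$. If $e_0=0$, then by \eqref{eq:err} the condition $(v_t,e_t)\in\Ol$ reads
\begin{equation}\label{eq:rows}
\Big|\sum_{s=1}^ta_{t+k-s}d_s\Big|\le\lambda^kb,\qquad k=0,\dots,N-1 .
\end{equation}
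Let $r_0=-1$ and $r_t=1$ for $t\ge1$. Then all $d_t$ are nonnegative, and
\begin{equation}\label{eq:rec}
d_t=\min\Big\{1-v_{t-1},\ \min_{0\le k<N}\frac1{a_k}\Big(\lambda^kb-\sum_{s<t}a_{t+k-s}d_s\Big)\Big\}.
\end{equation}

Consider $\lambda=1$ and a time $t$ such that $d_s=0$ for all $s\ge1$ with $t-N<s<t$. This holds at $t=1$. The sums in \eqref{eq:rec} vanish, so $d_t=\min\{1-v_{t-1},b/h\}$. If $v_t=1$, the governor does not move again. Otherwise, $d_t=b/h$. At time $t+i$ with $1\le i\le N-1$, the constraint \eqref{eq:rows} with $k=N-1-i$ is then exhausted by the term $a_{N-1}d_t=b$. Since $a_k>0$, we get $d_{t+i}=0$, and the argument repeats at time $t+N$. Consequently,
\begin{equation}\label{eq:stairs}
1-v_t=\big(2-\lceil t/N\rceil\,b/h\big)_+ .
\end{equation}
A nonnegative convex function satisfies $\sum_{j\ge1}f(j)\ge\int_0^\infty f-f(0)/2$. With $T_0:=N\lceil2h/b\rceil$, we obtain
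\begin{equation}\label{eq:sums}
\sum_{t=1}^{T_0}(1-v_t)\ge N\Big(\frac{2h}b-1\Big),\qquad \sum_{t=1}^{T_0}(1-v_t)^2\ge N\Big(\frac{8h}{3b}-2\Big).
\end{equation}

\textit{Choice of the parameters.} The recursion \eqref{eq:rec} is continuous in $\lambda$ and does not involve $\sigma$. We first take $h$ close to $\bar\tau$ and $b$ close to $2/\bar q$, then $\vartheta$ small, and finally $\sigma$ close to one. Then \eqref{eq:sums} holds up to an arbitrarily small error for all $\lambda\in[\sigma,1]$. Since $\norm{z_t-Mr_t}\ge1-v_t$ for $t\geq1$ and $P_{T_0}=\Delta$, we obtain \eqref{eq:greedy}.

For the regret, take $L_t=\frac12(u-\eta_t)^2$ with $\eta_0=r_0=-1$ and $\eta_t=1$ for $t\ge1$. Then $r_t=\eta_{t-1}$, so the governor receives the above step one sample later. For $T=T_0+1$, the regret is at least half the second sum in \eqref{eq:sums}, and $V_T=2$.
\end{proof}

For large $n$ and $\bar q$, Theorems~\ref{thm:upper} and~\ref{thm:greedy} differ by a factor of two. Choosing $\lambda$ below the spectral radius is no remedy: the additional constraint $|\iota_n^\top x|\le1+b$ is never active for $\lambda\ge\sigma$, but it forbids every move for $\lambda<\sigma$. Without the slow mode, however, contraction does help.

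\begin{prop}\label{prop:helps}
Under the assumptions of Theorem~\ref{thm:greedy}, there is a problem in $\mathcal P(n,1,\bar\tau,\bar q)$ for which $\Gamma_1$ satisfies \eqref{eq:greedy}, whereas $\Gamma_\lambda\le\bar\tau(1+3\bar q)$ for $\lambda=1-1/(n-1)$.
\end{prop}
\begin{proof}
Take the above system with $\sigma=0$. The analysis for $\lambda=1$ is unchanged. Let $\lambda\in(0,1)$ and $2\vartheta^2\le\lambda^{N-2}(1-\lambda)b$, and consider any reference sequence. For $k\le N-2$, feasibility at time $t-1$ and $|d_t|\le2$ bound the left-hand side of \eqref{eq:rows} by $\lambda^{k+1}b+2\vartheta^2\le\lambda^kb$. Only $k=N-1$ remains, so the governor is the rate limiter
\begin{equation}\label{eq:rate}
|d_t|\le\lambda^{N-1}b/h .
\end{equation}
For $\lambda=1-1/N$, we have $\lambda^{N-1}\ge1/3$ and hence $\alpha_t\ge\min\{1,b/(6h)\}$. Lemma~\ref{lem:path} gives $\Gamma_\lambda\le\tau+6h/b\le\bar\tau(1+3\bar q)$.
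\end{proof}

\subsection{The optimal order}

We now turn to the set $\Fe$, for which the state dimension disappears from the bound. The same averaging argument compares the best safe controller with the best unconstrained one. It is the argument behind the absolutely summing constant of Euclidean space \citep{Gordon69}.

\begin{thm}\label{thm:opt}
(i) With $\epsilon$ from \eqref{eq:eps}, we have $\Sv\times\{0\}\subseteq\Fe$, and
\[
\Gamma_{\mathcal F}\le\tau+qW\le\tau\big(1+q\sqrt{\pi p/2}\big).
\]
For a general initial condition in $\Fe$, \eqref{eq:gain} holds with $\Gamma=\tau+qW$ and the additional term $\omega_1(e_0)$.

(ii) $\Gs\le(1+q)\sqrt{\pi p/2}\;\Gf$.
\end{thm}
\begin{proof}
Let $U$ be the orthogonal complement of $\ker S_K$ with respect to $\langle\cdot,\cdot\rangle$. It has dimension $p$. Let $\xi$ be uniformly distributed on its unit sphere, and let $\mu:=\mathbb E|\langle\xi,d\rangle|$ for a unit vector $d\in U$. For a standard Gaussian vector $X$ in $U$, we have $\sqrt{2/\pi}=\mathbb E|\langle X,d\rangle|=\mu\,\mathbb E\norm X_M\le\mu\sqrt p$. Together with symmetry, this gives
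\begin{equation}\label{eq:mu}
\mu^{-1}\le\sqrt{\pi p/2},\qquad \mathbb E\big[\operatorname{sign}\langle\xi,d\rangle\,\xi\big]=\mu d .
\end{equation}

(i) Under \eqref{eq:filter}, we have $\norm{d_t}_M\le\epsilon\Delta$. If $e_0=0$, then \eqref{eq:err} gives
\begin{equation}\label{eq:margin}
\norm{Ge_t}\le\epsilon\Delta W=(1-\epsilon)\delta .
\end{equation}
Hence, $\Sv\times\{0\}\subseteq\Fe$. Lemmas~\ref{lem:feas} and~\ref{lem:path} give the tracking bound with $\tau+1/\epsilon-1=\tau+qW$.

If $w_k>0$, let $d\in U$ be a unit right singular vector of $GA_K^kS_K$ for the singular value $w_k$, with respect to $\langle\cdot,\cdot\rangle$. Then $\norm{GA_K^kS_K\xi}\ge w_k|\langle\xi,d\rangle|$. Taking expectations and summing over $k$ yields $\mu W\le\mathbb E\,\omega_1(S_K\xi)\le\tau$.

(ii) Fix any tracking controller with finite gain $\Gamma$. Choose $r_0\in\Sv$ and $s_0>0$ such that $r_0+s_0\xi\in\Sv$ for all unit vectors $\xi\in U$. By \eqref{eq:gain} with $T=0$, we have $z_0=Mr_0$ and thus $x_1=S_Kr_0$. Apply $r_t=r_0+s_0\xi$ for $t\ge1$, and set
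\[
f_k(\xi):=(z_{k+1}-Mr_1)/s_0,\qquad k\ge0 .
\]
This is an input-state trajectory of \eqref{eq:sys} with initial state $-S_K\xi$ and $\sum_k\norm{f_k(\xi)}\le\Gamma$.

To ensure measurability, partition the sphere into finitely many Borel sets of diameter at most $\zeta>0$. Pick a point $\xi_i$ in each, and redefine $f_k(\xi)$ on that set as $f_k(\xi_i)-GA_K^kS_K(\xi-\xi_i)$. This is still a trajectory with initial state $-S_K\xi$, and its sum of norms is at most $\Gamma+\zeta\tau$.

For $d\in\R^m$ with orthogonal projection $d_U$ onto $U$, define
\[
\varphi_k(d):=\mu^{-1}\norm{d_U}_M\,\mathbb E\big[\operatorname{sign}\langle\xi,d\rangle\,f_k(\xi)\big],\qquad w_k':=\mu^{-1}\mathbb E\norm{f_k(\xi)} .
\]
By linearity of \eqref{eq:sys} and by \eqref{eq:mu}, $\varphi(d)$ is a trajectory with initial state $-S_Kd$. Furthermore, $\norm{\varphi_k(d)}\le w_k'\norm d_M$ and $W':=\sum_kw_k'\le(\Gamma+\zeta\tau)/\mu$.

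We now define a new controller. Generate an auxiliary signal $v_t$ with increments $d_t$ by \eqref{eq:filter}, with $v_0=r_0$ and with $\epsilon':=1/(1+qW')$ in place of $\epsilon$. Apply the input component of
\[
z_t:=Mv_t+\sum_{s=1}^t\varphi_{t-s}(d_s).
\]
This rule is causal. The sequence $z_t$ is a trajectory of \eqref{eq:sys} from $x_0=S_Kr_0$, because the trajectory $Md_s+\varphi_{t-s}(d_s)$, $t\ge s$, that is added at time $s$ starts from the zero state. Since $\norm{z_t-Mv_t}\le\epsilon'\Delta W'\le\delta$, the controller is safe. The first and last claims of Lemma~\ref{lem:path} bound its gain by $W'+qW'$. Letting $\zeta\to0$ and $\Gamma\to\Gf$ completes the proof.
\end{proof}

\begin{rem}
The set $\Fe$ with $\epsilon$ from \eqref{eq:eps} is finitely determined, by the argument of \citet{Kolmanovsky98}. Indeed, the constrained output from $(v_0,e_0)$ differs from the one from $(v_0,0)$ by $(C_0+D_0K)A_K^te_0$. Since $\mathcal Y$ is bounded, the constraints for $t<n$ bound the first $n$ of these differences. By the Cayley--Hamilton theorem, the differences then tend to zero uniformly. The margin $\epsilon\delta$ left in \eqref{eq:margin} makes all sufficiently late constraints redundant. Thus, $\Fe$ is a polyhedron if $\mathcal Y$ and $\Sv$ are polytopes.
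\end{rem}

It remains to show that the factor $q\sqrt p$ is unavoidable. The next bound holds for every feasible input sequence, including those computed with knowledge of the future. We have not optimized the absolute constants.

\begin{thm}\label{thm:lower}
Let $m\geq2$ be even, $\bar q\ge6$ and $\bar\tau\bar q\ge100$. There is a problem in $\mathcal P(m,m,\bar\tau,\bar q)$ with
\[
\Gs\ge\sqrt m\,\bar\tau\bar q/700 .
\]
Moreover, there are nonconstant costs with $l_L=3$ and $\alpha_v=l_v=1$, periodic with some period $N$, such that every trajectory satisfying \eqref{eq:con} has
\[
\mathcal R_T\ge\sqrt m\,\bar\tau\bar q\,V_T/4000
\]
whenever $N$ divides $T+1$. Here, $V_T$ is computed with $r_0=\eta_0$.
\end{thm}
\begin{proof}
\textit{The system.} Set
\[
\delta:=3/\bar q,\qquad a:=4\delta/m\le1,\qquad b:=a+\delta,\qquad N:=\lfloor\bar\tau\bar q\,m^{3/2}/34\rfloor,\qquad \sigma:=2^{-1/N}.
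\]
Then $N\ge4m\geq8$ and $N\ge\bar\tau\bar q\,m^{3/2}/39$. Let $Q\in\R^{m\times m}$ be block diagonal with the planar rotations by $2\pi j/N$, $j=1,\dots,m/2$. Let
\[
c:=\sqrt{2/m}\,(1,0,\dots,1,0)^\top,\qquad J:=cc^\top+m^{-1/2}(I-cc^\top),
\]
so that $\norm c=\norm J=1$ and $c^\top J=c^\top$. Take $K=0$ and
\[
A=\sigma JQJ^{-1},\qquad B=aJ(I-\sigma Q),\qquad\text{which gives}\quad S_K=aJ,\quad A^N=\tfrac12I .
\]
The constraints are $\norm u\le2$ and $|c^\top x|\le b$, and $\Sv$ is the Euclidean unit ball. Since $|c^\top S_Kv|\le a$ on $\Sv$, Assumption~\ref{as:S} holds with the above $\delta$. Moreover, $\norm M\le\sqrt2$, so $\Delta<3$ and $q\le\bar q$.

Orthogonality of distinct frequencies gives $\sum_{k=0}^{N-1}(c^\top Q^kd)^2=N\norm d^2/m$. Since $\norm{Jy}^2\le(c^\top y)^2+\norm y^2/m$, the Cauchy--Schwarz inequality yields $\sum_{k=0}^{N-1}\norm{JQ^kd}\le N\sqrt{2/m}\,\norm d$. We have $A^kS_K=a\sigma^kJQ^k$ and $\norm d\le\norm d_M$. Summation over all periods therefore gives
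\[
\tau\le2aN\sqrt{2/m}=\frac{24\sqrt2\,N}{\bar q\,m^{3/2}}\le\bar\tau .
\]

\textit{A target that cannot be followed.} Let $\beta:=\norm{(I-\sigma Q)^\top c}$. Using $\sigma\ge0.91$, $\sin y\ge0.97y$ on $[0,\pi/8]$, and $\frac2m\sum_{j=1}^{m/2}j^2\ge(m+1)^2/12$, we get
\[
\beta^2=\frac2m\sum_{j=1}^{m/2}\Big((1-\sigma)^2+4\sigma\sin^2\frac{\pi j}N\Big)\ge\Big(\frac{1.6\,(m+1)}N\Big)^2 .
\]
Define the $N$-periodic unit vectors $\eta_t:=\beta^{-1}Q^{t+1}(I-\sigma Q)^\top c$. They satisfy
\begin{equation}\label{eq:speed}
\norm{\eta_t-\eta_{t-1}}\le\norm{Q-I}\le\pi m/N
\end{equation}
and $c^\top A^{N-1-i}B=a\beta\sigma^{N-1-i}\eta_i^\top$ for $0\le i<N$. Hence, if $N$ divides $t$,
\[
c^\top x_{t+N}-\tfrac12c^\top x_t=a\beta\sum_{i=0}^{N-1}\sigma^{N-1-i}\,\eta_{t+i}^\top u_{t+i}.
\]
Along a feasible trajectory, the left-hand side is at most $3b/2$. Since $b/a=1+m/4\le(m+1)/2$, the sum on the right-hand side is at most $3b/(2a\beta)\le0.47N$. On the other hand,
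\[
\sum_{i=0}^{N-1}\sigma^{N-1-i}\,\eta_{t+i}^\top\eta_{t+i}=\frac1{2(1-\sigma)}\ge\frac N{2\ln2}\ge0.72N .
\]
Subtracting, we find that in every period
\begin{equation}\label{eq:miss}
\sum_{i=0}^{N-1}\norm{u_{t+i}-\eta_{t+i}}\ge N/4 .
\end{equation}

\textit{Gain and regret.} For $r_t=\eta_t$, we have $\norm{z_t-Mr_t}\ge\norm{u_t-\eta_t}$. By \eqref{eq:speed}, each period contributes at most $\sqrt2\pi m$ to $P_T$. Thus, $\Gs\ge N/(4\sqrt2\pi m)$. For $L_t=\frac12\norm{u-\eta_t}^2$, \eqref{eq:miss} and the Cauchy--Schwarz inequality give a regret of at least $N/32$ per period, while each period contributes at most $\pi m$ to $V_T$. Both claims follow from $N\ge\bar\tau\bar q\,m^{3/2}/39$.
\end{proof}

Finally, we collect the matching bounds.

\begin{cor}\label{cor}
Let $n\ge3$, $m\ge1$, $\bar q\ge6$ and $\bar\tau\bar q\ge100$. With all suprema taken over $\mathcal P(n,m,\bar\tau,\bar q)$,
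\begin{align*}
\sup\,\inf_\lambda\Gamma_\lambda\ \asymp\ \sup\Gamma_1\ &\asymp\ n\,\bar\tau\bar q,\\
\sup\Gs\ \asymp\ \sup\Gamma_{\mathcal F}\ &\asymp\ \sqrt{\min\{n,m\}}\;\bar\tau\bar q,\\
\sup\,(\Gs/\Gf)\ &\asymp\ \sqrt{\min\{n,m\}}\;\bar q .
\end{align*}
\end{cor}
\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:opt}. The systems of Theorems~\ref{thm:greedy} and~\ref{thm:lower} can be padded with states that remain zero and inputs that do not act on the state, keeping $\Sv$ and the input constraint Euclidean balls. This changes none of the estimates. It proves the lower bound in the first line and, for $m\ge2$, in the second.

For $m=1$, consider any safe controller with finite gain for the system and the step reference of Theorem~\ref{thm:greedy}. It has $u_0=-1$, and the constraints up to time $t+N-1$ imply
\begin{equation}\label{eq:any}
h\,|u_t-u_{t-1}|\le b+2(1+b)N\vartheta^2 .
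\end{equation}
Summing the resulting lag as in \eqref{eq:sums} and taking the same limits gives $\sup\Gs\ge(\bar\tau\bar q-1)/2$. The lower bound in the third line follows from the second line and $\Gf\le\bar\tau$.
\end{proof}

\section{Numerical example}\label{sec:example}

To illustrate the size of these effects, consider the system of Theorem~\ref{thm:greedy} with $N=100$, $h=1$, $b=0.1$, $\vartheta=10^{-6}$ and $\sigma=0$. It is essentially a delay line with a rate constraint at its output, and $\tau\approx1$, $q\approx20$. Table~\ref{tab} shows the lag per unit path length, $\frac12\sum_{t\ge1}|1-u_t|$, after a reference step from $-1$ to $1$. The entries are rounded values of the formulas derived above and involve no simulation.

\begin{table}[ht]
\centering
\begin{tabular}{lrl}
\hline
Controller & Lag & Obtained from\\
\hline
$\Ol$, $\lambda=0.95$ & $1604$ & \eqref{eq:rate}\\
$\Ol$, $\lambda=0.99$ & $27$ & \eqref{eq:rate}\\
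$\Ol$, $\lambda=1$ & $950$ & \eqref{eq:stairs}\\
$\Fe$, $\epsilon\approx1/21$ & at most $20$ & Lemma~\ref{lem:path}\\
any safe controller with finite gain & at least $9.5$ & \eqref{eq:any}\\
\hline
\end{tabular}
\caption{Lag per unit path length in the example.}\label{tab}
\end{table}

The classical governor makes one move and then waits until that move has left the delay line. Theorem~\ref{thm:upper} bounds its lag by $nq\tau\approx2020$. Contraction removes the waiting, but the result is sensitive to the choice of $\lambda$. If the barely excited pole $\sigma$ is moved towards one, the lag tends to $950$ for every admissible $\lambda$. The bound for $\Fe$ remains about $20$, and it requires no tuning.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants, how much constraint satisfaction can add to the path-length regret of OCO-based control of linear systems. In the worst case, the $\lambda$-contractive governor with its best $\lambda$ multiplies the gain of the underlying loop by a factor of order $nq$. A governor that leaves room for its own future moves reduces this factor to order $\sqrt{\min\{n,m\}}\,q$, which no controller can improve. These are worst-case statements over a class of systems. The exact optimal gain of a given system, and the remaining factor of two between Theorems~\ref{thm:upper} and~\ref{thm:greedy}, are left open.

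\end{document}
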